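# Feature Screening for Unshuffled Massive Data with a Square-Root Number of Disk Addresses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sequential addressing subsampling reads $B$ runs of $n$ consecutive records from a file of $N$ records. The screening theorem of Zhu, Pan, Wu, and Wang (2022) for this scheme requires the whole file to be shuffled first. We remove the shuffle. The records are independent and identically distributed, but may be stored in any order, even one chosen after seeing the data. Suppose that the $p$ features are jointly sub-Gaussian, have known scales and boundedly many levels, and that the response is sub-Gaussian. Let each of at most $s$ important features, $2\le s\le1/\rho$, have marginal $R$-squared at least $\rho\le(\log N)^{-4}$. A measure that adds between-subsample variance to the squared covariance then retains all important features, with the same model size bound as before, if $nB\le N$ and
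$$B\gg B^*=\frac{\log p}{n\rho}+\frac{\log(1/\rho)\log s}{\sqrt\rho}.$$
When $p\ge\rho^{-2}$ and $N\ge1/\rho$, no rule succeeds uniformly with $B\ll\min\{B^*,N/n\}$, even with adaptively chosen addresses. In contrast, deciding whether one given feature has signal zero or at least $\rho$ takes at least order $\min\{1/\rho,N/n\}$ addresses.

**KEYWORDS:** Arbitrary storage order; Feature screening; Massive dataset; Minimax lower bound; Subsampling

## 1. Introduction

When a dataset is too large for memory, the cost of an analysis depends both on how many records are read and on how many disk locations are addressed. Subsampling reduces the first cost (Kleiner et al. 2014; Wang, Zhu, and Ma 2018); see Li et al. (2024) for a review. The sequential addressing subsampling (SAS) of Pan et al. (2023) also reduces the second. It reads a run of consecutive records from each address, whereas random addressing sampling (RAS) uses one address per record.

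With ultrahigh-dimensional features, a common first step is marginal screening (Fan and Lv 2008). Li et al. (2020) distributed this step by aggregating moments. Zhu, Pan, Wu, and Wang (2022), henceforth ZPWW, carried it out by subsampling, and Li, Cao, Sun, and Tang (n.d.) developed related methods for interval-censored data. The main results of ZPWW are their Theorems 6 and 7. For signals $\rho\gg N^{-\nu}$, these give sure screening with a model of size $O(1/\rho)$, under conditions that include $nB\gg N^{2\nu}\log p$.

Their SAS theorem assumes that the file has been randomly permuted. Doing so reads and rewrites every record, and one such pass could already compute all marginal statistics exactly. Yet the step cannot simply be skipped. If a file is sorted by a binary feature, that feature is constant within almost every run. Sensitivity to physical layout is a known difficulty of block sampling (Chaudhuri, Das, and Srivastava 2004), although blocks help for certain testing problems under any layout (Andoni et al. 2009). Screening theory for weakly dependent time series (Yousuf 2018) does not cover sorted files. RAS is unaffected by the order, but it needs at least order $\rho^{-1}\log p$ addresses.

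This article studies SAS on a file stored in an arbitrary, data-dependent order.

*Optimistic moment screening.* To debias a squared average of subsample covariances, one subtracts its estimated variance. We instead add a multiple of that variance, and call the result the optimistic moment screening (OMS) measure. A feature is kept if its covariance with the response looks large, or if the subsamples disagree about it.

There are three contributions. First, for jointly sub-Gaussian features on known scales, OMS attains both conclusions of ZPWW's Theorem 7 without a shuffle. For example, take $\rho=N^{-\nu}$ with bounded tail constants and numbers of levels. It then suffices to read $nB\gg N^\nu\log(pN)$ records from $B\gg N^{\nu/2}\log^2N$ addresses. Second, for weak signals and $p\ge\rho^{-2}$, we determine the optimal number of addresses over all rules, including logarithmic factors. Third, we show that estimation to the accuracy of the signal needs order $1/\rho$ addresses, unless a fixed fraction of the file is read. The result therefore cannot be obtained by the usual route through uniform convergence.

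Several ingredients come from elsewhere. Keeping a candidate until a variance-based confidence bound excludes it is the idea of racing algorithms (Mnih, Szepesvári, and Audibert 2008), and we use the inequality of Maurer and Pontil (2009). Selection bias is bounded through the information used to select by Russo and Zou (2020); see also the resilience property of Steinhardt, Charikar, and Valiant (2018). Reading a distorted mean from an inflated variance is a principle of robust estimation (Diakonikolas et al. 2019). The step that is new, to our knowledge, is to show that no ordering can inflate the measure of many features at once. Its proof uses Talagrand's comparison theorem.

Section 2 describes the model and the measure, and Section 3 states the theory. Section 4 gives three analytical examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Feature Screening for Unshuffled Massive Data

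### 2.1. Model and Notations

Let $(X_i^\circ,Y_i^\circ)$, $1\le i\le N$, be independent copies of $(X,Y)$. The vector $X\in\mathbb R^q$ consists of $p\ge2$ features $X_1,\dots,X_p$, each of dimension at most $l$. A quantitative feature is a scalar, and a qualitative feature is a vector of scaled dummy variables. The response follows
$$Y=\beta_0+\sum_{j=1}^pX_j^\top\beta_j+\varepsilon,\tag{2.1}$$
with $\varepsilon$ independent of $X$. The true model is $\mathcal M_T=\{j\ge1:\beta_j\ne0\}$. Write
$$\Sigma=\operatorname{cov}(X),\quad\sigma_y^2=\operatorname{var}(Y),\quad c_j=\operatorname{cov}(X_j,Y),\quad\mathcal R_j^2=\|c_j\|^2/\sigma_y^2.$$
When quantitative features have unit variance and each dummy is divided by the square root of its level probability, $\mathcal R_j^2$ is the population measure of ZPWW.

Stack the sample into $\mathbb X^\circ\in\mathbb R^{N\times q}$ and $\mathbb Y^\circ\in\mathbb R^N$. The stored file is
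$$(\mathbb X,\mathbb Y)=(\Pi\mathbb X^\circ,\Pi\mathbb Y^\circ).$$
The *storage order* $\Pi$ is a permutation matrix. It is unknown, and may depend in any way on the sample and on unobserved variables. The stored records can thus be dependent and have different distributions. We write $X_{ij}$ and $Y_i$ for the entries of stored record $i$, and $\mathbb X_j$ for the columns of feature $j$.

All parameters may vary with $N$, and $a\ll b$ means $a/b\to0$.

### 2.2. Sequential Addressing Without Shuffling

Draw $B$ addresses uniformly from $\{1,\dots,N\}$, independently of each other and of the sample and its order. The $k$th subsample $I_k$ consists of the $n$ consecutive positions starting at the $k$th address. A run that reaches the end of the file continues at the beginning, so every record has the same inclusion probability. This costs at most a factor of two in addressing. The case $n=1$ is RAS.

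### 2.3. Optimistic Moment Screening

Let $\bar X_j$, $\bar Y$ and $\hat\sigma_y^2$ be the means and response variance of the $nB$ pooled records. Define
$$\theta_{kj}=\frac1n\sum_{i\in I_k}(X_{ij}-\bar X_j)(Y_i-\bar Y),\qquad\hat c_j=\frac1B\sum_{k=1}^B\theta_{kj},\qquad V_j=\frac1{B-1}\sum_{k=1}^B\|\theta_{kj}-\hat c_j\|^2.$$
For a tuning parameter $\gamma$ and a signal level $\rho$, the measure and the selected model are
$$R^2_{j,\mathrm{OMS}}=\frac{\|\hat c_j\|^2+\gamma V_j/B}{\hat\sigma_y^2},\qquad\widehat{\mathcal M}=\{j:R^2_{j,\mathrm{OMS}}\ge\rho/2\}.\tag{2.2}$$

**Remark 1.** The measure is determined by $\hat\sigma_y^2$ and the running first and second moments of three subsample means, those of $X_{ij}Y_i$, $X_{ij}$ and $Y_i$, taken coordinate by coordinate. It therefore needs one reading of each subsample, $O(nBq)$ operations and $O(q)$ working memory.

**Remark 2.** Unlike the measures of ZPWW, (2.2) does not estimate the feature scales. It is enough to know them within constant factors, since such a rescaling changes $K$, $\tau_{\max}$ and $\rho$ below only by constant factors.

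## 3. Theoretical Property

### 3.1. Bounds for the Measure Under an Arbitrary Order

We work under four conditions. None of them concerns $\Pi$.

**Assumption 1 (Sub-Gaussian distribution).** For some $K\ge1$ and all $u\in\mathbb R^q$, $t\in\mathbb R$,
$$Ee^{u^\top(X-EX)}\le e^{K^2\|u\|^2/2},\qquad Ee^{t(Y-EY)/\sigma_y}\le e^{K^2t^2/2}.$$

**Assumption 2 (Correlation).** $\lambda_{\max}(\Sigma)\le\tau_{\max}$, where $1\le\tau_{\max}\le K^2$.

**Assumption 3 (Minimum signal).** $|\mathcal M_T|\le s$ and $\min_{j\in\mathcal M_T}\mathcal R_j^2\ge\rho$, where $s\ge2$ and $0<\rho\le1/2$.

**Assumption 4 (Subsampling budget).** $nB\le N$, $se^{-\gamma/4}\to0$, and

(a) $nB\rho\gg K^4(\gamma l+\log p)$;

(b) $B\gg K^2\gamma\rho^{-1/2}\log(K/\rho)+K^4\gamma\log^2N$.

Both $K$ and $l$ may diverge. Assumption 1 is a joint condition, whereas ZPWW state theirs coordinate by coordinate. The condition on $X$ holds for independent sub-Gaussian features, and for Gaussian features with $K^2=\tau_{\max}$. Proposition 3 shows that it cannot be replaced by its coordinatewise version.

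Assumption 2 only names a constant, since Assumption 1 gives $\lambda_{\max}(\Sigma)\le K^2$. As $\operatorname{cov}(u^\top X,Y)^2\le\tau_{\max}\sigma_y^2$ for unit $u$,
$$\sum_{j=1}^p\mathcal R_j^2\le\tau_{\max}.\tag{3.1}$$
Thus one can always take $s=\tau_{\max}/\rho$.

**Theorem 1.** Under Assumptions 1–4, the following hold for every storage order.

(a) $\min_{j\in\mathcal M_T}R^2_{j,\mathrm{OMS}}\ge\{2/3-o_p(1)\}\rho$.

(b) There are random variables $e_j\ge0$ with $\sum_{j=1}^pe_j^2=o_p(1)$ such that, uniformly in $j$,
$$R_{j,\mathrm{OMS}}\le\{1+o_p(1)\}\mathcal R_j+o_p(\sqrt\rho)+e_j.$$

Appendices A.2 and A.3 prove the two parts. The theorem does not assert uniform convergence at the scale of the signal. An individual $e_j$ may be far larger than $\sqrt\rho$, but only $o_p(1/\rho)$ of them can exceed $\sqrt\rho$.

### 3.2. Screening Consistency

The two one-sided bounds suffice for screening.

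**Theorem 2 (Screening consistency without shuffling).** Let $m_{\max}=4\tau_{\max}/\rho$. Under Assumptions 1–4, for every storage order,
$$P(\mathcal M_T\subset\widehat{\mathcal M})\to1,\qquad P(|\widehat{\mathcal M}|<m_{\max})\to1.$$

The proof is in Appendix A.4. For a standardized response, $m_{\max}$ is the bound of ZPWW. Since the theorem holds along every sequence of distributions and orders, the convergence is uniform over both.

**Remark 3.** The set $\widehat{\mathcal M}$ is a level set of the measure. Hence the $d$ highest-ranked features contain $\mathcal M_T$ with probability tending to one, for any $d\ge m_{\max}$. This version needs no threshold.

**Remark 4.** Suppose that $K$ and $l$ are bounded and $\nu>0$. The conditions of ZPWW's Theorem 7 give $\rho\gg N^{-\nu}$ and $N\ge nB\gg N^{2\nu}\log p$. These imply Assumption 4, with $s=\tau_{\max}/\rho$ and $\gamma=8\log N$, whenever $n\le N^{3\nu/2}/\log^2N$. In that range, and under Assumption 1, OMS dispenses with the shuffle at no extra sampling cost. For much longer runs their conditions permit $B\ll\rho^{-1/2}$. The next theorem shows that this is unattainable without a shuffle when $nB\ll N$.

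### 3.3. The Optimal Number of Addresses

An *$(n,B)$-rule* is any randomized procedure that reads at most $B$ runs of at most $n$ consecutive records. It may choose each address using everything read before, and it has unlimited memory and computation.

Let $\mathcal P$ be the class of models (2.1) with $p$ quantitative features that satisfy Assumptions 1–3 with $K=\tau_{\max}=2$. Define
$$\mathfrak p(n,B)=\sup_{(n,B)\text{-rules}}\ \inf_{P\in\mathcal P,\ \Pi}P\big(\mathcal M_T\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|<m_{\max}\big),$$
where $\widehat{\mathcal M}$ now denotes the output of the rule.

**Theorem 3 (Minimax number of addresses).** Let $\rho\to0$, $2\le s\le1/\rho$, $p\ge\rho^{-2}$ and $N\ge1/\rho$. Put
$$B^*=\frac{\log p}{n\rho}+\frac{\log(1/\rho)\log s}{\sqrt\rho}.$$

(a) If $B\ll\min\{B^*,N/n\}$, then $\mathfrak p(n,B)\to0$.

(b) If $B\gg B^*$, $nB\le N$ and $\rho\le(\log N)^{-4}$, then $\mathfrak p(n,B)\to1$, and OMS with a suitable $\gamma$ achieves this.

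Appendix B contains the proof. The cap $N/n$ is the cost of reading the whole file. The first term of $B^*$ counts records and is present for shuffled data too. The second is the cost of the unknown order. A covariance of size $\sqrt\rho$ can be carried by a fraction of order $\sqrt\rho/\log(1/\rho)$ of the records, and the rule must find those records for every important feature.

## 4. Analytical Examples

The following examples identify what the square-root rate depends on. Throughout, $\rho\to0$. Proofs are in Appendix C. The first example separates screening from estimation.

**Proposition 1 (Estimation needs more addresses).** If $B\ll\min\{1/\rho,N/n\}$, there are two models in $\mathcal P$, with associated storage orders, having $\mathcal R_2^2=0$ and $\mathcal R_2^2=2\rho$ respectively. For every $(n,B)$-rule that tests between them, the sum of the two error probabilities tends to one.

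The second shows that aggregated moments alone do not suffice.

**Proposition 2 (The variance term is needed).** Let $1\ll B\ll1/\rho\ll nB\ll N$. For some model in $\mathcal P$ and some storage order, rule (2.2) with $\gamma=0$ misses an important feature with probability at least $0.24-o(1)$.

The third shows that bounded features and an eigenvalue condition are not enough.

**Proposition 3 (A joint tail condition is needed).** Enlarge $\mathcal P$ by imposing the condition on $X$ in Assumption 1 only on each coordinate. If $p\ge\rho^{-2}$, $N/n\ge\rho^{-5}$ and $B\ll\rho^{-1}\log(1/\rho)$, then $\mathfrak p(n,B)\to0$ over the enlarged class.

## 5. Discussion

For jointly sub-Gaussian features, sequential subsamples support sure screening in any storage order. In the range of Theorem 3, and for sufficiently long runs, the number of addresses needed is $\rho^{-1/2}$ up to the stated logarithms. Estimation needs at least order $\rho^{-1}$, short of reading a fixed fraction of the file.

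Several questions remain. First, optimality is established for bounded $K$ and $l$ and for $\rho\le(\log N)^{-4}$. We do not claim that the dependence on diverging $K$ or $l$ is sharp. Second, the lower bounds use features with tiny nonzero coefficients. The marginal signal condition, here as in ZPWW, allows this, and a minimum coefficient condition might change the boundary. Third, the order is arbitrary but the underlying sample is independent, so general serial dependence is not covered. Finally, the results are asymptotic, and we have not run numerical experiments.

## Appendix A. Proofs of Theorems 1 and 2

### A.1. Preliminaries

The letter $C$ denotes absolute constants. We use two published results besides the standard Hoeffding, Bernstein and Gaussian concentration inequalities.

**Comparison theorem** (Talagrand 1987; in this form, Liaw et al. 2017). Let $Z$ satisfy $Ee^{\langle u,Z\rangle}\le e^{K^2\|u\|^2/2}$ for all $u$, and let $G$ be standard Gaussian of the same dimension. Let $\mathcal U$ contain $0$ and lie in the centered ball of radius $t$. With probability at least $1-2e^{-x}$,
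$$\sup_{u\in\mathcal U}\langle u,Z\rangle\le CK\Big(E\sup_{u\in\mathcal U}\langle u,G\rangle+t\sqrt x\Big).$$

**Empirical Bernstein inequality** (Maurer and Pontil 2009, Theorem 4). Let $Z_1,\dots,Z_B$ be iid in $[-\lambda,\lambda]$, with sample mean $\bar Z$ and unbiased sample variance $V$. With probability at least $1-2e^{-x}$,
$$EZ_1\le\bar Z+\sqrt{2xV/B}+\frac{14\lambda x}{3(B-1)}.$$

The measure is invariant to shifts of the data and to the scale of $Y$. We therefore assume $EX=0$, $EY=0$ and $\sigma_y=1$. By Assumption 4, $\gamma\to\infty$, $K^4\gamma\ll B\le N$, and $l+\log p\ll N$.

Let $w_k=n^{-1}\mathbf 1_{I_k}\in\mathbb R^N$ and $w=B^{-1}\sum_kw_k$, and denote their $i$th entries by $w_k(i)$ and $w(i)$. Write $E_a$ for expectation over the addresses, given the sample and its order. Each position belongs to $I_k$ with probability $n/N$. For $z\in\mathbb R^N$ not depending on the addresses and convex $\phi$, Jensen's inequality gives
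$$E_a\,w_k^\top z=\frac1N\sum_iz_i,\qquad E_a\,\phi(w_k^\top z)\le\frac1N\sum_i\phi(z_i).\tag{A.1}$$
If $z_i$ is a fixed function of record $i$, the right sides do not depend on $\Pi$ and are iid averages. Applying this to $Y_i$ and $Y_i^2$ gives $\bar Y=O_p(B^{-1/2})$ and $\hat\sigma_y^2=1+O_p(K^2B^{-1/2})=1+o_p(1)$.

The full-file moment $\tilde c_j=\mathbb X_j^\top\mathbb Y/N$ is also free of $\Pi$. For a unit vector $u$, the product $u^\top X_jY$ has sub-exponential norm at most $CK^2$. Bernstein's inequality, with a $1/2$-net of at most $5^l$ directions per feature, yields
$$\max_j\|\tilde c_j-c_j\|=O_p\big(K^2\sqrt{(l+\log p)/N}\big)=o_p(\sqrt\rho).\tag{A.2}$$

We next remove the centering. With $\circ$ the entrywise product, put
$$m_{kj}=\mathbb X_j^\top(w_k\circ\mathbb Y),\qquad x_{kj}=\mathbb X_j^\top w_k,\qquad y_k=w_k^\top\mathbb Y.$$
Let $\bar m_j=B^{-1}\sum_km_{kj}$ and $V_j^0=(B-1)^{-1}\sum_k\|m_{kj}-\bar m_j\|^2$. Define
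$$T_j^2=\|\bar m_j\|^2+\frac{\gamma V_j^0}B,\quad\widehat T_j=\hat\sigma_yR_{j,\mathrm{OMS}},\quad S_j^2=\frac1B\sum_k\|x_{kj}\|^2,\quad S_y^2=\frac1B\sum_ky_k^2.$$
We have $\hat c_j=\bar m_j-\bar X_j\bar Y$ and
$$\theta_{kj}-\hat c_j=(m_{kj}-\bar m_j)-\bar X_j(y_k-\bar Y)-\bar Y(x_{kj}-\bar X_j).$$
The triangle inequality therefore gives
$$|\widehat T_j-T_j|\le\zeta\sqrt{\gamma/B}\,\big(\|\bar X_j\|+S_j/\sqrt B\big),\tag{A.3}$$
where $\zeta=2(\sqrt B|\bar Y|+S_y)=O_p(1)$ does not depend on $j$.

### A.2. Proof of Theorem 1(a)

For $j\in\mathcal M_T$, replacing $X_j$ by $c_j^\top X_j/\|c_j\|$ cannot increase $\widehat T_j$. We may thus assume that these features are $K$-sub-Gaussian scalars with $c_j\ge\sqrt\rho$. All remainders in this proof are uniform over $\mathcal M_T$.

*Clipping.* By Assumption 4(b), we can choose $\lambda$ with
$$K^2\log(K/\rho)\ll\lambda\ll B\sqrt\rho/\gamma.$$
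Sub-Gaussian tails give $E(|X_jY|-\lambda)_++E(X_j^2-\lambda)_+\le12K^2e^{-\lambda/(2K^2)}$. By (3.1), $|\mathcal M_T|\le K^2/\rho$, so the sum of these bounds over $\mathcal M_T$ is $o(\rho)$. Set $r_{kj}=(|m_{kj}|-\lambda)_++(x_{kj}^2-\lambda)_+$. By (A.1) and Markov's inequality,
$$\sum_{j\in\mathcal M_T}\Big(E_ar_{1j}+\frac1B\sum_kr_{kj}\Big)=o_p(\rho).\tag{A.4}$$
Clip $m_{kj}$ to $[-\lambda,\lambda]$ and $x_{kj}$ to $[-\sqrt\lambda,\sqrt\lambda]$. Each value moves by at most $r_{kj}$. By (A.4), their sample means and $E_a$-means move by $o_p(\rho)$.

*Centering.* Equation (A.4) gives $S_j^2\le\lambda+o_p(1)$. Apply Hoeffding's inequality to the clipped $x_{kj}$ given the file, and the sub-Gaussian tail bound to $N^{-1}\sum_iX_{ij}$. Since $se^{-\gamma/4}\to0$, a union bound gives
$$|\bar X_j|=O_p\big(\sqrt{\lambda\gamma/B}+K\sqrt{\gamma/N}\big)+o_p(\rho).$$
By (A.3), $|\widehat T_j-T_j|=O_p(\sqrt\lambda\,\gamma/B)+o_p(\rho)=o_p(\sqrt\rho)$.

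*The confidence bound.* Given the file, the clipped $m_{kj}$ are iid in $k$. Their sample variance is at most $V_j^0$, because clipping does not increase pairwise distances. Apply the empirical Bernstein inequality with $x=\gamma/4$. Outside an event of probability $2se^{-\gamma/4}$, every $j\in\mathcal M_T$ satisfies
$$\tilde c_j\le\bar m_j+\sqrt{\frac{\gamma V_j^0}{2B}}+\frac{C\lambda\gamma}B+o_p(\rho)\le\sqrt{3/2}\,T_j+o_p(\sqrt\rho).$$
The last step uses the Cauchy–Schwarz inequality. Combining this with (A.2), the centering bound and $\hat\sigma_y=1+o_p(1)$ proves (a). ∎

### A.3. Proof of Theorem 1(b)

The following lemma splits the feature matrix into a part that is no larger than independent Gaussian noise and a part whose Frobenius norm does not depend on $p$.

**Lemma 1.** Let $G$ be an $N\times q$ standard Gaussian matrix. Consider a deterministic family of at most $e^h$ seminorms, $h\ge1$, each satisfying $E\|G\|_*\le\Delta$ for some $\Delta>0$. Under Assumption 1 with $EX=0$, the following holds with probability at least $1-2e^{-h}$. For every seminorm in the family there is a decomposition
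$$\mathbb X^\circ=Z'+Z'',\qquad\|Z'\|_*\le CK\Delta,\qquad\|Z''\|_F\le CK\sqrt h.$$

*Proof.* Fix a seminorm, put $t=\Delta/\sqrt h$, and define
$$\Psi(Z)=\min_{Z''}\{\|Z-Z''\|_*+t\|Z''\|_F\}.$$
This is a seminorm bounded by both $\|Z\|_*$ and $t\|Z\|_F$. By duality, $\Psi(Z)=\sup_{U\in\mathcal U}\langle U,Z\rangle$ for a symmetric convex set $\mathcal U$ in the Frobenius ball of radius $t$. Also $E\Psi(G)\le\Delta$.

Independence of the rows gives $Ee^{\langle U,\mathbb X^\circ\rangle}\le e^{K^2\|U\|_F^2/2}$. The comparison theorem with $x=2h$ then gives $\Psi(\mathbb X^\circ)\le CK\Delta$ with probability at least $1-2e^{-2h}$. The minimizing decomposition has both required properties. A union bound over the family finishes the proof. ∎

*Step 1: a linear bound.* For $\omega\in\mathbb R^N$, let $A(\omega)$ be the matrix with the $2B+1$ rows
$$(w-N^{-1}\mathbf 1)\circ\omega,\qquad\frac{\sqrt\gamma}B\,w_k\circ\omega,\qquad\frac{\sqrt\gamma}B\,w_k\qquad(1\le k\le B).$$
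Then
$$\|A(\mathbb Y)\mathbb X_j\|_F^2=\|\bar m_j-\tilde c_j\|^2+\frac\gamma{B^2}\sum_k\|m_{kj}\|^2+\frac\gamma BS_j^2.$$
We have $V_j^0\le2B^{-1}\sum_k\|m_{kj}\|^2$ and $\|\bar X_j\|\le S_j$. Hence (A.3) yields
$$\widehat T_j\le\|\tilde c_j\|+(\sqrt2+2\zeta)\|A(\mathbb Y)\mathbb X_j\|_F.\tag{A.5}$$

*Step 2: rounding the response.* Let
$$\Omega=\{\omega\in(N^{-2}\mathbb Z)^N:\ \|\omega\|^2\le2N,\ \|\omega\|_\infty\le3K\sqrt{\log N}\}.$$
Then $N!\,|\Omega|\le e^h$ with $h=CN\log N$. Round each $Y_i$ toward zero on this grid, and call the result $\hat\omega$. By Assumption 1 and $K^4\ll N$, we have $P(\hat\omega\in\Omega)\to1$.

The rounding error satisfies $\|A(\mathbb Y)-A(\hat\omega)\|_F\le2N^{-2}$. For unit vectors $v$ and $u$, the variable $v^\top\mathbb X_j^\circ u$ is $K$-sub-Gaussian. A union bound over $j$ and over $1/4$-nets for $v$ and $u$ gives $\max_j\|\mathbb X_j\|_{\rm op}=O_p(K\sqrt N)$. Replacing $A(\mathbb Y)$ by $A(\hat\omega)$ in (A.5) therefore costs $O_p(KN^{-3/2})=o_p(\sqrt\rho)$, uniformly in $j$.

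*Step 3: three norms.* For fixed $\omega\in\Omega$, the matrix $A=A(\omega)$ satisfies
$$E_a\|A\|_F^2\le\frac{C\gamma}{nB},\qquad\|E_aA^\top A\|_{\rm op}\le\frac{CK^2\gamma\log N}{BN},\qquad E_a\|A\|_{\rm op}^2\le\frac C{nB}.\tag{A.6}$$

The first bound follows from $E_aw_k(i)^2=1/(nN)$, $\operatorname{var}_a\{w(i)\}\le1/(nBN)$ and $\|\omega\|^2\le2N$.

For the second, (A.1) and independence of the addresses give
$$E_a\|Az\|^2\le\frac{(1+\gamma)\|\omega\circ z\|^2+\gamma\|z\|^2}{BN}.$$

For the third, the first row of $A$ has expected squared norm at most $2/(nB)$. By Jensen's inequality, the other rows contribute to $\|Az\|^2$ at most
$$\frac\gamma B\sum_iw(i)(1+\omega_i^2)z_i^2\le\frac{CK^2\gamma\log N}B\,\|w\|_\infty\|z\|^2.$$
Each $nBw(i)$ is binomial with mean $nB/N\le1$, so $E_ae^{nBw(i)}\le e^{e-1}$. It follows that $E_a\|w\|_\infty\le(\log N+2)/(nB)$. Since $K^2\gamma\log^2N\ll B$, the third bound holds.

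*Step 4: all orders at once.* For each permutation matrix $Q$ and each $\omega\in\Omega$, define the deterministic seminorm
$$\|Z\|_{Q,\omega}=E_a\max_j\|A(\omega)QZ_j\|_F,$$
where $Z_j$ holds the columns of feature $j$. Given $A$, Gaussian concentration shows that
$$E\max_j\|AQG_j\|_F\le\sqrt l\,\|A\|_F+\sqrt{2\log p}\,\|A\|_{\rm op}.$$
By (A.6), Lemma 1 applies to this family with $\Delta=C\sqrt{(\gamma l+\log p)/(nB)}$.

The lemma holds for all pairs $(Q,\omega)$ simultaneously, so we may use the data-dependent pair $(\Pi,\hat\omega)$. It gives $\mathbb X=\mathbb X'+\mathbb X''$, where $\mathbb X'=\Pi Z'$ and $\mathbb X''=\Pi Z''$. Neither part depends on the addresses actually drawn. By Assumption 4(a),
$$E_a\max_j\|A(\hat\omega)\mathbb X_j'\|_F\le CK\Delta=o(\sqrt\rho).$$
By (A.6) and Assumption 4(b),
$$E_a\sum_j\|A(\hat\omega)\mathbb X_j''\|_F^2\le\|E_aA^\top A\|_{\rm op}\|\mathbb X''\|_F^2\le\frac{CK^4\gamma\log^2N}B\to0.$$
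Set $e_j=\hat\sigma_y^{-1}(\sqrt2+2\zeta)\|A(\hat\omega)\mathbb X_j''\|_F$. Markov's inequality, (A.2) and (A.5) now give (b). ∎

### A.4. Proof of Theorem 2

The inclusion follows from Theorem 1(a), since $2/3>1/2$. By Theorem 1(b), uniformly over $j\in\widehat{\mathcal M}$,
$$\mathcal R_j+e_j\ge\{1-o_p(1)\}\sqrt{\rho/2}.$$
By (3.1), $\sum_j(\mathcal R_j+e_j)^2\le\{\sqrt{\tau_{\max}}+o_p(1)\}^2$. As $\tau_{\max}\ge1$, we get $|\widehat{\mathcal M}|\le\{2+o_p(1)\}\tau_{\max}/\rho$. ∎

## Appendix B. Proof of Theorem 3

For (b), take $\gamma=4\log s+g$, with $g\to\infty$ slowly enough that $B\gg gB^*$. Since $s\le p$ and $\log^2N\le\rho^{-1/2}$, Assumption 4 holds, and Theorem 2 applies.

For (a), pass to subsequences on which one of the two terms of $B^*$ is the larger. It then suffices to treat each term separately. In each case we bound the success probability averaged over a prior on $\mathcal P$. Here $m_{\max}=8/\rho$.

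### B.1. The Case $nB\rho\ll\log p$

We use Fano's inequality for lists. Suppose that $J$ is uniform on $L$ values, and that for each value the law of the observations has Kullback–Leibler divergence at most $\kappa$ from one fixed law. Under that fixed law, the event $\{J\in\widehat{\mathcal M},|\widehat{\mathcal M}|\le m\}$ has probability at most $m/L$. For $m<L$, data processing gives
$$P(J\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le m)\le\frac{\kappa+\log2}{\log(L/m)}.\tag{B.1}$$

Take $X\sim N(0,I_p)$ and $Y=\sqrt\rho X_J+\sqrt{1-\rho}\,\varepsilon$, with standard normal $\varepsilon$, and let $\Pi=I$. Any rule sees at most $nB$ iid records. Each has divergence $-\frac12\log(1-\rho)\le\rho$ from $N(0,I_{p+1})$. Since $\log(p/m_{\max})\ge\frac12\log p-\log8$, the bound (B.1) tends to zero.

### B.2. The Case $B\ll\rho^{-1/2}\log(1/\rho)\log s$

Divide the file into $D=\lfloor N/n\rfloor$ full blocks of length $n$ and a remainder. A run meets at most two full blocks. We may therefore give the rule the remainder for free and let it open exactly $2B$ distinct full blocks. Recall that $B\ll D$.

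*The model.* Set
$$a^2=\tfrac14\log(1/\rho),\qquad\alpha=2\sqrt\rho/a^2,\qquad s_0=\min\{s-1,\lfloor\rho^{-1/4}\rfloor,\lfloor\sqrt D\rfloor\}.$$
Draw distinct indices $j_1,\dots,j_{s_0}$ uniformly from $\{2,\dots,p\}$. Each record has a latent type $U\in\{0,\dots,s_0\}$, with $P(U=t)=\alpha$ for $t\ge1$.

- If $U=0$, all features are independent uniform signs.
- If $U=t\ge1$, then $X_1=X_{j_t}=a\eta$ for a uniform sign $\eta$, and the other features are independent uniform signs.

Let $Y=X_1+\delta\sum_tX_{j_t}+\varepsilon$, with independent standard normal $\varepsilon$ and $\delta=1/(Ns_0)$.

We check that this model belongs to $\mathcal P$. The feature variances are $1+o(1)$. The only nonzero off-diagonal covariances are $\operatorname{cov}(X_1,X_{j_t})=2\sqrt\rho$. Thus $\lambda_{\max}(\Sigma)\to1$, $\sigma_y^2\to2$, $\mathcal R_1^2\to1/2$ and $\mathcal R_{j_t}^2\ge\{2-o(1)\}\rho$.

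For the tails, note that $s_0\alpha\le\rho^{1/4}=e^{-a^2}$ eventually. Conditioning on $U$,
$$Ee^{u^\top X}\le e^{\|u\|^2/2}\big[1+e^{-a^2}\{\cosh(\sqrt2a\|u\|)-1\}\big]\le e^{3\|u\|^2/2}.$$
The last inequality compares power series, using $e^{-a^2}a^{2k}\le k!$ and $(2k)!\ge2^k(k!)^2$. It also gives $Ee^{tY}\le e^{\{4+o(1)\}t^2/2}$. So Assumption 1 holds with $K=2$.

By Pinsker's inequality, setting $\delta=0$ changes the joint law of all types and records by at most $\delta s_0\sqrt N\to0$ in total variation. It therefore suffices to bound, at $\delta=0$, the probability that an output of size below $m_{\max}$ contains every $j_t$.

*The order.* Since $\alpha N\ge\alpha/\rho\gg\log(s_0+1)$, Chernoff's bound shows that with probability tending to one every nonzero type occurs at most $2\alpha N$ times. Work on this event.

Put $b=\lceil2\alpha N/n\rceil\le4\alpha D+1$. Then $s_0b\le D/2$ eventually. Assign the labels $(t,r)$, for $1\le t\le s_0$ and $1\le r\le b$, to distinct full blocks uniformly at random. Store the records of type $t$ successively in blocks $(t,1),\dots,(t,b)$. Fill all other positions with records of type $0$.

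*Some type is missed.* Reveal to the rule the type counts and the label of each block it opens. Given all that it has seen, the remaining labels are uniformly arranged over the unopened blocks. The labels it finds thus have the same law as those on $2B$ fixed blocks.

Place the labels one at a time. At least $D/2$ blocks are free at each step, so each label avoids the fixed blocks with conditional probability at least $1-4B/D$. Given the placement of earlier types, all labels of type $t$ avoid them with probability at least $e^{-8Bb/D}$. Therefore
$$P(\text{a block of every nonzero type is opened})\le(1-e^{-8Bb/D})^{s_0}.\tag{B.2}$$

We claim that $Bb/D\le4\alpha B+B/D=o\{\log(s_0+1)\}$. If $s_0$ equals one of the first two terms in its definition, then $s_0+1\ge s^{1/4}$, while $\alpha B\ll\log s$. Otherwise $D\le\rho^{-1/2}$, and $\alpha B\le\alpha D\to0$. This proves the claim. It follows that (B.2) tends to zero, both along subsequences where $s_0$ is bounded and along those where it diverges.

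*The missed feature cannot be located.* Let $t$ be the first type with no opened block. In every record seen, $X_{j_t}$ is an independent uniform sign, like an unimportant feature. Given the observations and the other indices, $j_t$ is therefore uniform on $p-s_0$ values. An output of size below $m_{\max}$ contains it with probability at most $m_{\max}/(p-s_0)\to0$. ∎

## Appendix C. Proofs of the Propositions

Put $\mu=2\sqrt\rho$. In each model, $\varepsilon$ is standard normal and unspecified features are independent uniform signs. We use the blocks of Appendix B.2. As there, adding a coefficient $1/N$ on a sign-valued feature makes it important while changing the joint law by $o(1)$ in total variation.

### C.1. Proof of Proposition 1

Let $X_1$ be a uniform sign, and let $U$ be an independent sign with mean $0$ or $\mu$. Put $X_2=UX_1$ and $Y=X_1+\varepsilon$. Then $\mathcal R_2^2$ is $0$ or $2\rho$. Both models lie in $\mathcal P$, since $\lambda_{\max}(\Sigma)\le1+\mu$ and $Ee^{u^\top X}\le e^{\|u\|^2}$. The law of a record given $U$ is the same in both.

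Sort the records by $U$, cut the file into blocks, and permute the full blocks uniformly. With probability tending to one, the remainder contains only $U=1$. At most one block is mixed, and it is opened with probability at most $2B/D\to0$. Count it as a block with $U=-1$.

Up to $o(1)$ in total variation, the observations are then the same randomized function, in both models, of $2B$ draws without replacement from an urn of $D$ signs. With probability tending to one, the proportion of negative signs is $1/2+O(\xi)$ in both models, where
$$\xi=\sqrt\rho+D^{-1}+(NB)^{-1/4}.$$
For any two such urns, the conditional probabilities at each draw lie in $[1/4,3/4]$ and differ by $O(\xi)$. The chain rule bounds the divergence by $O(B\xi^2)\to0$. Pinsker's inequality and convexity of total variation finish the proof. ∎

### C.2. Proof of Proposition 2

Use the preceding model with $EU=\mu$, and make $X_2$ important by a coefficient $1/N$. Generate $U$ from a latent uniform sign $W$, independent of $X_1$ and $\varepsilon$, with
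$$E(U\mid W)=\mu+\mu\sqrt B\,W.$$
This is possible because $B\rho\to0$. Sort the file by $W$.

Given all the $W_i$ and the addresses, the records are independent. Since $E_a\|w\|^2\le2/(nB)$,
$$\hat c_2=\mu+\mu\sqrt B\sum_iw(i)W_i+O_p\{(nB)^{-1/2}\},$$
and the remainder is $o_p(\mu)$.

Given the file, $\sum_iw(i)W_i$ is an average of $B$ iid variables in $[-1,1]$. Their mean is $O_p(N^{-1/2})$. Their variance is $1-o_p(1)$, because at most $2n$ of the $N$ runs contain both signs. By the central limit theorem, $\hat c_2/\mu$ converges in law to $1+Z$ with $Z$ standard normal. Also $\hat\sigma_y^2\to2$ in probability. Feature 2 is thus missed with limiting probability $P(|1+Z|<1/2)>0.24$. ∎

### C.3. Proof of Proposition 3

Choose $L=2^d\in(\rho^{-2}/2,\rho^{-2}]$, and let $J$ be uniform on $\{0,1\}^d\setminus\{0\}$. Give each record a key $U\in\{0,1\}^d$ with
$$P(U=u)=\{1+\mu(-1)^{J\cdot u}\}/L.$$
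For an independent uniform sign $\eta$, define $L$ features $X_v=\eta(-1)^{v\cdot U}$, $v\in\{0,1\}^d$. Let $Y=X_0+N^{-1}X_J+\varepsilon$.

Every feature is a uniform sign. Two distinct features $X_v$ and $X_{v'}$ have covariance $\mu$ if $v+v'=J$ modulo 2, and zero otherwise. Hence $\lambda_{\max}(\Sigma)=1+\mu$ and $\mathcal R_J^2\ge\rho$, so the model is in the enlarged class. After dropping the coefficient $1/N$, the law of a record given its key does not depend on $J$.

Sort by key, cut into blocks, and permute the full blocks uniformly. With probability tending to one, the remainder contains only the last key. Label each block by the key of its first record. There are three sources of error in treating the opened blocks as pure blocks with iid keys.

- At most $L$ blocks are mixed, and one is opened with probability at most $2BL/D$.
- The empirical law of the labels differs from the law of $U$ by $O(L/D+\sqrt{L/N})$ in expected total variation. This error is incurred at each of $2B$ draws.
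- Sampling with and without replacement differ by $O(B^2/D)$.

The total is $o(1)$, because $D\ge\lfloor\rho^{-5}\rfloor$ and $B\ll\rho^{-1}\log(1/\rho)$. Each iid key has divergence at most $\mu^2=4\rho$ from the uniform law. By (B.1), the success probability is at most
$$\frac{8B\rho+\log2}{\log\{(L-1)/m_{\max}\}}+o(1)\to0.\qquad∎$$
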